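# Certifying Any Evaluation Design: Optimal Confidence Intervals Under Fixed Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Model evaluators, survey statisticians and users of quasi-Monte Carlo all structure their samples to reduce error. The gain is hard to certify, because a confidence interval must allow for rare samples on which the structure fails. The general remedy is to repeat the whole design. For a design of $n$ runs with standard deviation $\sigma$, a budget of $B$ labels then gives width of order $\sigma\sqrt{n/B}+n/B$.

We determine the optimal replacement. One policy, which needs only the ability to draw from the design, has guaranteed coverage for all outcomes in $[0,1]$. Its expected width is at most a constant times
$$\min\left\{\frac1{\sqrt B},\ \frac H{\sqrt B}+\frac{\sqrt n}{B}\right\},$$
where $H\le3\sigma\sqrt n$ is an explicit function of the design's error distribution. For designs that sample from many disjoint blocks of binary outcomes, we prove a matching lower bound for every error distribution, provided the score is bounded away from zero and one. It holds for adaptive evaluators who know that distribution. The bounds match without logarithmic losses, including in the confidence level. For randomized quasi-Monte Carlo with variance $n^{-\gamma}$, the width improves from $B^{-\gamma/(\gamma+1)}$ to $B^{-1+1/(2\gamma)}$.

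## 1 Introduction

A benchmark score is often estimated from a small share of the runs that define it. Choosing those runs carefully can greatly reduce error. An evaluator may cover every task once, rotate prompts and judges across tasks, or take evenly spaced items from a sorted list. Randomized quasi-Monte Carlo (RQMC) applies the same idea to integration.

Cheng et al. (2026) showed that an accurate estimate and a narrow confidence interval have different costs. For the design that samples one run per task, they found the optimal cost of certification when runs agree within tasks. Their certificate relies on independent draws in different tasks. We ask the general question: given an arbitrary unbiased design, how much of its accuracy can be certified?

Suppose a design of 10,000 runs returns the exact score every time, and we want an interval of width $10^{-4}$. The evaluator must exclude the possibility that one draw in 10,000 is badly wrong. Repeating the design often enough takes about $10^8$ labels, as does independent sampling. We show that the optimal cost is of order $10^6$. A badly wrong draw reveals itself after a few labels, so most draws need only be read in part.

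The paper has three main results.

- **One policy certifies every design.** It adapts to the whole error distribution and always respects the budget (Theorem 1).
- **Its width is optimal for each error distribution.** On block designs, a policy built for that distribution gains at most a constant factor (Theorem 2). The requirement of many blocks cannot be removed (Proposition 4).
- **Certification obeys a square-root law.** The optimal additive cost over all designs is $\sqrt n/B$, compared with $n/B$ for whole repeats (Corollary 3).

## 2 Related work

**Intervals from whole repeats.** Empirical Bernstein and betting intervals apply to independent repeats of any bounded estimator (Maurer and Pontil, 2009; Waudby-Smith and Ramdas, 2024). Jain et al. (2025) optimize this approach for RQMC. Narayanan et al. (2024) prove instance optimality when reading an entire block costs one unit. We charge for each label, which changes both the optimal policy and its width.

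**Certificates that use known structure.** Cheng et al. (2026) and Sarkar and Baichoo (2026) use paired runs to measure variation within tasks. Kunsch and Rudolf (2019) obtain confidence guarantees from smoothness assumptions. Our coverage guarantee uses only bounded labels.

**Reading part of a block.** The closest precedent for the square-root term is due to Gur and Rothblum (2018). They verify the weight of a string to accuracy $\epsilon$, given claimed sums for blocks of length $n$, with $\tilde O(\sqrt n/\epsilon)$ queries. That task corresponds to a design with zero error. We treat all error distributions, remove the logarithms, and prove a lower bound for each distribution.

Several of our tools are established. Lee and Valiant (2021) screen coins sequentially and reduce adaptive lower bounds to a single coin. Giles and Haji-Ali (2019) adapt the depth of inner sampling in a multilevel estimator. Our pilot follows Stein (1945) and Dagum et al. (2000), and we merge intervals by voting as in Gasparin and Ramdas (2024).

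**Table 1.** The nearest guarantees, at a fixed confidence level.

| Work | Setting | Order of the width |
|---|---|---|
| Cheng et al. | $M$ tasks with agreeing runs, budget $M+t$ | $[M(t+\sqrt M)]^{-1/2}$ |
| Maurer and Pontil; Jain et al. | Whole repeats of any design | $\sigma\sqrt{n/B}+n/B$ |
| Gur and Rothblum | Exactly correct block sums | $\sqrt n/B$, up to logarithms |
| This paper | Any design and error distribution | $\min\{B^{-1/2},\,HB^{-1/2}+\sqrt n/B\}$ |

## 3 Problem setup: certifying a given design

A *cohort* assigns a fixed label in $[0,1]$ to each planned run. A *design* of size $n$ is a random list of $n$ runs. We call one draw a *replicate* and write $X$ for the average of its labels. The score is $\theta=\mathbb EX$, with the cohort held fixed. For an unbiased design, this is the full benchmark score or the desired integral. Let $G$ be the law of $X$ and $\sigma^2$ its variance.

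A *policy* draws independent replicates without charge and pays one unit for each label it reads. It may use earlier labels to decide what to read next, but it may never spend more than $B$. Following Cheng et al., we call its interval $I$ *honest* if $\mathbb P(\theta\in I)\ge1-\alpha$ for every cohort. Throughout,
$$0<\alpha\le1/12,\qquad \ell=\log(1/\alpha)\le B.$$

**Block designs.** A *block design* divides the runs into $M$ disjoint blocks of size $n$ and selects one uniformly. Systematic sampling has this form. So does sampling a whole task from a task–run grid. Every randomly shifted $n$-point lattice rule contains such a design for each $M$. To see this, cut a fundamental domain into $M$ cells of equal volume, and take integrands that are constant on each translate of each cell.

## 4 How the error distribution controls uncertainty

### 4.1 The spread of a design

Fix a center $z\in[0,1]$ and put $\xi=\sqrt n\,|X-z|$. This expresses deviations in units of the error of $n$ independent labels. For $j\ge1$, call the event $2^{j-1}<\xi\le2^j$ *band $j$*. Define
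$$p_0=\mathbb E[\xi^2;\,\xi\le1],\qquad p_j=\mathbb P(\text{band }j),\qquad H_z=\sum_{j\ge0}\sqrt{p_j}.$$
The *spread* of the design is $H=\inf_zH_z$.

To see why this quantity appears, consider deviations of size $s\ge n^{-1/2}$ that occur with probability $p$. They contribute variance $ps^2$, and checking one replicate for them costs about $s^{-2}$ labels. Spending $B_j$ labels on band $j$ should therefore give variance about $p_j/B_j$. The best division of the budget gives $H^2/B$.

### 4.2 One policy for every design

Set
$$W=\sqrt{\frac\ell B}\,\min\left\{1,\ H+\sqrt{\frac{n\ell}B}\right\}.$$

**Theorem 1 (Certification of any design).** *There is a universal constant $C$ and a policy, Cascade, depending only on $n,B,\alpha$, with the following properties. For every design and cohort, it reads at most $B$ labels, covers $\theta$ with probability at least $1-\alpha$, and satisfies*
$$\mathbb E|I|\le CW.$$

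Section 5 describes the policy. Appendix A gives the proof.

### 4.3 A matching bound for each error distribution

Let $G$ be a law on $\{0,1/n,\dots,1\}$. Under $\mathbb P_G$, the $M$ blocks have independent means drawn from $G$. Their labels are binary, with the ones placed uniformly.

**Theorem 2 (Sharp width for every distribution).** *For each $0<\kappa<1/2$ there is $c_\kappa>0$ such that the following holds. Suppose $G$ has mean in $[\kappa,1-\kappa]$ and $B\le c_\kappa M$. Every policy that is honest for all binary cohorts on the block design satisfies*
$$\mathbb E_G|I|\ge c_\kappa W.$$
*The policy may know $G$ and may adaptively read any label of any block.*

*If also $M\ge6B^2$, the bound holds for every fixed binary cohort whose block means have empirical law $G$. In that statement, the width is averaged over permutations of the blocks and of the labels within them.*

Cascade attains both bounds without knowing $G$. For the first, note that the empirical law $\widehat G$ of the block means satisfies $\mathbb EH_z(\widehat G)\le H_z(G)$ by Jensen's inequality.

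**Why adaptive reading cannot do better.** We change the probabilities of all bands at once, in the directions that raise the score. A policy can distinguish a deviation of size $s$ only after reading about $s^{-2}$ labels, or after a centered partial sum reaches about $1/s$. A maximal inequality charges these events, at all scales together, to the number of labels read. Appendix B makes this precise.

### 4.4 The square-root law

**Corollary 3 (Sharp width given the variance).** *For $n\ge2$ and $\sigma\ge0$, up to universal constant factors,*
$$\sup_{\text{designs of size }n}\ \inf_{\text{honest policies}}\ \sup_{\text{cohorts}:\ \operatorname{Var}X\le\sigma^2}\mathbb E|I|\ \asymp\ \min\left\{\sqrt{\frac\ell B},\ \sigma\sqrt{\frac{n\ell}B}+\frac{\sqrt n\,\ell}B\right\}.$$

With the budget of $m=B/n$ replicates, the second expression is $\sigma\sqrt{\ell/m}+\ell/(m\sqrt n)$. This is Bernstein's bound with the range of a replicate mean reduced from $1$ to $n^{-1/2}$, although no such restriction on the range is assumed.

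### 4.5 Designs with few blocks

When there are few blocks, a policy that knows $G$ may be able to identify every block mean. No single policy can then compete on all distributions.

**Proposition 4 (A limit on adaptation).** *Fix $\alpha$. For each large $n$ there are $M$ and $B$ with the following property. For every honest policy on the block design, with interval $I$, there are a law $G$ on $[1/4,3/4]$ and another honest policy, with the same budget and interval $I'$, such that*
$$\mathbb E_G|I|\ge c_\alpha(n/\log n)^{1/4}\,\mathbb E_G|I'|.$$

### 4.6 From the optimal law to a simple interval

The square-root term also has a short construction. Given a threshold $u\in[0,1]$, a *ballot screen* draws a replicate and an independent uniform $U\in[0,1]$. It reads the labels in random order and returns zero as soon as $\sum_{i\le k}(Y_i-u)\le U$. It returns one if this never happens for $1\le k\le n$.

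Choose a center $z$, and let $u_\pm$ be $z\pm n^{-1/2}$ clipped to $[0,1]$. Then
$$\theta=\mathbb E\operatorname{clip}(X;u_-,u_+)+\mathbb E(X-u_+)_+-\mathbb E(u_--X)_+.\tag{1}$$
The *Ballot* interval combines three intervals through (1), each with error probability $\alpha/3$. The first is an empirical Bernstein interval from $m\ge2$ whole replicates. The others are Clopper–Pearson intervals from $\lceil m\sqrt n\rceil$ screens each. For the last term, the screens use labels $1-Y$ and threshold $1-u_-$.

**Proposition 5 (Ballot screening).** *Given the replicate, a screen returns one with probability exactly $(X-u)_+$. It reads at most $1+\sqrt n/2+n(X-u)_+$ labels on average. The Ballot interval is honest. With $\sigma_z^2=\mathbb E(X-z)^2$, its expected width and expected cost are*
$$O_\alpha\!\left(\frac{\sigma_z}{\sqrt m}+\frac1{m\sqrt n}\right)\qquad\text{and}\qquad O\big(mn(1+n\sigma_z^2)\big).$$

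If $z$ is the mean of an independent replicate, then $\mathbb E\sigma_z^2=2\sigma^2$. Ballot controls only its expected cost, while Cascade has a hard budget.

## 5 Implementing the optimal policy

**A sequential test.** Let $F\subset\mathbb R$ be closed and let $s,\beta\in(0,1]$. The procedure $\operatorname{Test}(F,s,\beta)$ reads labels from one replicate uniformly with replacement. It rejects at the first $k$ for which their average $\bar Y_k$ satisfies
$$\operatorname{dist}(\bar Y_k,F)>s+\frac1{ks}.$$
It accepts if there is no rejection in $\lceil s^{-2}\log(e/\beta)\rceil$ reads. Different tests use independent reads.

The basic procedure has a budget parameter $b\ge1$ and two large universal constants $C_0,C_1$. Its *fallback* averages one random label from each of $\lceil b\rceil$ fresh replicates and reports radius $C_1/\sqrt b$. If $b<n$, use the fallback. Otherwise put $J=\lceil\log_2\sqrt n\rceil$ and $s_j=2^j/\sqrt n$, and proceed as follows.

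**Step 1: Choose a center.** Read one whole replicate and call its mean $z$.

**Step 2: Measure the spread.** For each $j=0,\dots,J$, examine fresh replicates within an allowance of $b2^{-j}$ labels.

- For $j=0$, read the whole replicate and declare a *hit* with probability $\xi^2\mathbf 1\{\xi\le1\}$.
- For $j\ge1$, declare a hit if $\operatorname{Test}(F_j,s_j/12,2^{-j}n/b)$ accepts, where $F_j=\{x:s_j/2\le|x-z|\le s_j\}$.

Let $T_j$ be the index of the first replicate that is a hit or cannot be finished within the allowance. Set
$$a_j=T_j^{-1/2},\qquad\widehat H=\sum_{j=0}^Ja_j,\qquad w_j=\sum_{i=0}^J2^{-|i-j|}a_i.$$
If $\widehat H>1$, use the fallback.

**Step 3: Estimate the score by level.** Apply $\operatorname{Test}(F'_j,s_j/12,w_j^2)$ to a replicate for $j=J,J-1,\dots,1$, where $F'_j=\{x:|x-z|\ge s_j/2\}$. Stop at the first acceptance and call that index the replicate's *level*. If all tests reject, the level is zero.

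To generate a variable $Z_j$, draw a fresh replicate and run only the tests needed to decide whether its level is $j$. If it is not, return zero. If it is and $j\ge1$, return the mean of $\lceil s_j^{-2}\rceil$ further random reads, minus $z$. If it is and $j=0$, read the whole replicate and return $X-z$.

Let $\bar Z_j$ average $r_j=\lceil bs_j^2w_j/\widehat H\rceil$ independent copies. Report
$$\widehat\theta\pm C_1\widehat H/\sqrt b,\qquad\widehat\theta=z+\sum_{j=0}^J\bar Z_j.$$
If this step would exceed $C_0b$ labels, stop and report the single point $z$.

**Raising the confidence level.** The basic procedure always uses at most $C_2b$ labels, for a universal $C_2$. Cascade runs $k=\lceil7\ell\rceil$ independent copies with $b=B/(C_2k)$. It reports the convex hull of the points that lie in more than $2k/3$ of the intervals, or an arbitrary point if there are none. If $b<1$, it reports $[0,1]$.

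## 6 Comparing precision at a fixed budget

The comparisons in this section hold $\alpha$ fixed.

**Randomized quasi-Monte Carlo.** Suppose an unbiased equal-weight rule has variance $O(n^{-\gamma})$ on a $[0,1]$-valued integrand, with $\gamma>1$. Optimizing $n$ for whole replicates gives width of order $B^{-\gamma/(\gamma+1)}$ (Jain et al., 2025). Corollary 3 with $n\asymp B^{1/\gamma}$ gives
$$\mathbb E|I|=O\big(B^{-1+1/(2\gamma)}\big).$$
The rate improves from $B^{-2/3}$ to $B^{-3/4}$ at $\gamma=2$, and from $B^{-3/4}$ to $B^{-5/6}$ at $\gamma=3$. Both methods use $\gamma$ to choose $n$, and neither needs it for coverage.

**Rare large errors.** Let $n>16$. Suppose $X=1/2$, except that it equals each of $1/4$ and $3/4$ with probability $p/2$. A normal-theory interval from whole replicates has width of order $\sqrt{np/B}$, even if the variance is known. Here $H\le\sqrt p$. Once $B\ge n/p$, Cascade is narrower by a factor of order $\sqrt n$.

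**Errors on many scales.** Suppose $X$ takes one value with probability $1-p\ge1/2$, and the remaining probability is split equally among $k$ bands around that value. Lemma 6(b) below gives $\min(1,H)\asymp\min(1,\sqrt{kp})$. By Theorem 2, this dependence on the number of scales is unavoidable.

## 7 Conclusion

Every unbiased design can be certified by reading parts of independent replicates. The resulting width depends on the spread $H$ and an additive term $\sqrt n/B$. On block designs with many blocks, both terms are necessary for each error distribution.

The lower bound concerns binary labels and scores away from zero and one. Particular designs can have cheaper certificates, as Cheng et al. show for one run per task. We have not optimized constants or run experiments.

# Appendix

## A Certification of any design

In this section, $C$ is a universal constant that may change between lines.

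### A.1 Two preliminary bounds

**Lemma 6.** *(a) $\sigma\le H\le3\sigma\sqrt n$. (b) If $X'$ has law $G$, then $\mathbb E\min(1,H_{X'})\le12H$.*

*Proof.* For each $z$,
$$\sigma^2\le\mathbb E(X-z)^2\le\mathbb E\min(1,\xi^2)=\sum_jp_j\le H_z^2.\tag{2}$$
At $z=\theta$, Cauchy–Schwarz gives $H_z^2\le\frac43\sum_j4^jp_j\le\frac{16}3n\sigma^2$. This proves (a).

For (b), let $\delta=\sqrt n|z'-z|\le1$, and use primes for quantities centered at $z'$. For $j\le2$, Minkowski's inequality and (2) give $\sqrt{p'_j}\le H_z+\delta$. For $j\ge3$, we have $p'_j\le p_{j-1}+p_j+p_{j+1}$. Thus $H_{z'}\le6(H_z+\delta)$. It follows that, for every $z'$,
$$\min(1,H_{z'})\le6H_z+6\min(1,\sqrt n|z'-z|).$$
Put $z'=X'$, take expectations using (2), and minimize over $z$. ∎

**Lemma 7.** *Conditional on the replicate, $\operatorname{Test}(F,s,\beta)$ has these properties.*

*(a) It reads at most $2s^{-2}\log(e/\beta)$ labels.*

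*(b) If $X\in F$, it rejects with probability at most $1/16$.*

*(c) If $\operatorname{dist}(X,F)\ge3s$, it accepts with probability at most $\beta$ and reads at most $3s^{-2}$ labels on average.*

*Proof.* Part (a) follows from the definition. By Hoeffding's lemma, $\exp\{\pm8sk(\bar Y_k-X)-8s^2k\}$ is a supermartingale for each sign. If $X\in F$, rejection requires one of them to exceed $e^8$. Ville's inequality bounds this probability by $2e^{-8}<1/16$.

In (c), surviving a step $k\ge s^{-2}$ requires $|\bar Y_k-X|\ge s$. This has probability at most $2e^{-2ks^2}$. Evaluating at the last step gives the first claim, and summing over $k$ gives the second. ∎

### A.2 The pilot

Assume $b\ge n$ and condition on $z$. Set $p_{-1}=0$, and note that $p_j=0$ for $j>J$. For the analysis, imagine that each pilot continues on an infinite sequence of replicates.

**Expected size of $\widehat H$.** For $j\ge1$, call a replicate *near* if $s_j/4<|X-z|<5s_j/4$. This has probability at most $4p_{j-1}+p_j+p_{j+1}$. Lemma 7(c) applies to all other replicates.

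If $T_j\le t$, then one of three events occurs among the first $t$ replicates: one is near, one that is not near is accepted, or those that are not near cost more than $b2^{-j}$ in total. A union bound and Markov's inequality give
$$\mathbb P(T_j\le t)\le tq_j,\qquad q_j=C\,(p_{j-1}+p_j+p_{j+1}+2^{-j}n/b).$$
This also holds for $j=0$, since $\mathbb P(T_0\le t)\le tp_0+\mathbf 1\{tn>b\}$. Hence $\mathbb Ea_j\le\int_0^\infty\min(1,q_j/u^2)\,du=2\sqrt{q_j}$. Summing,
$$\mathbb E[\widehat H\mid z]\le C\big(H_z+\sqrt{n/b}\big).\tag{3}$$

**Protection against underestimation.** Each replicate in pilot $j$ is a hit with probability at least $p_j/2$. Therefore $\mathbb ET_j\le2/p_j$ when $p_j>0$.

Put $D=\sum_jp_j/a_j$. Then $\mathbb ED\le\sqrt2H_z$, so $D\le150H_z$ with probability at least $0.99$. Cauchy–Schwarz gives $H_z^2\le\widehat HD$. On the same event, it follows that $D\le150^2\widehat H$.

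Markov's inequality also gives
$$\mathbb P(p_j\log T_j>20)\le2p_j^{-1}e^{-20/p_j}\le p_j/100.$$
Since $\sum_jp_j\le1$, with probability at least $0.98$ we have
$$D\le150^2\widehat H\qquad\text{and}\qquad p_j\log T_j\le20\ \text{ for all }j.\tag{4}$$

### A.3 The main estimate

Condition on a pilot that satisfies (4) and $\widehat H\le1$. For now, ignore the cost limit in Step 3. The weights satisfy
$$2^{-|i-j|}a_i\le w_j\le1,\qquad\sum_jw_j\le3\widehat H.\tag{5}$$
Write $\tilde p_j=\sum_i4^{-|i-j|}p_i$.

**Mean.** Given the replicate, the final reads are independent of the tests. Thus $\mathbb EZ_j=\mathbb E[(X-z)\mathbf 1\{\text{level}=j\}]$, and $\mathbb E\widehat\theta=\theta$.

**Variance.** Given a replicate and the event that its level is $j$, the second moment of $Z_j$ is at most $(X-z)^2+s_j^2$. For $j\ge1$, divide the replicates into three groups.

- A replicate in band $i>j$ reaches test $j$ only if tests $i,\dots,j+1$ reject. This has probability at most $16^{-(i-j)}$, and $(X-z)^2\le4^{i-j}s_j^2$.
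- Replicates with $s_j/4<|X-z|\le s_j$ have total probability at most $4p_{j-1}+p_j$.
- A replicate with $|X-z|\le s_j/4$ is accepted by test $j$ with probability at most $w_j^2$.

Consequently, $\mathbb EZ_j^2\le Cs_j^2(\tilde p_j+w_j^2)$. The same holds for $j=0$: the first argument applies to every band $i\ge1$, and replicates with $\xi\le1$ contribute at most $s_0^2p_0$. By (4) and (5),
$$\operatorname{Var}\widehat\theta\le\frac{C\widehat H}b\sum_j\left(\frac{\tilde p_j}{w_j}+w_j\right)\le\frac{C\widehat H}b\,(3D+3\widehat H)\le\frac{C\widehat H^2}b.$$

**Cost.** Count the cost of a test as zero when it is not reached. The same three groups and Lemma 7 bound the expected cost of test $j$ by $Cs_j^{-2}\{1+\tilde p_j\log(e/w_j^2)\}$. By (4) and (5),
$$\tilde p_j\log(e/w_j^2)\le\sum_i4^{-|i-j|}p_i\,(1+2|i-j|+\log T_i)\le C.$$
A copy of $Z_j$ uses only tests with indices at least $j$, followed by its final reads. Since $s_j<2$, its expected cost is at most $Cs_j^{-2}$. The total expected cost is at most
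$$C\sum_jr_js_j^{-2}\le C(3b+4n/3)\le Cb.$$

### A.4 Proof of Theorem 1

Choose $C_0$ so that Markov's inequality bounds the conditional probability of a cost overrun by $0.01$. Choose $C_1$ so that Chebyshev's inequality bounds the conditional probability of a miss by $0.01$, for both the main estimate and the fallback. Together with (4), this gives the basic procedure coverage at least $0.95$.

Its width is at most $2C_1\min(1,\widehat H)/\sqrt b$. By (3) and Lemma 6(b), the expected width is at most
$$Cb^{-1/2}\min\{1,\ H+\sqrt{n/b}\}.$$
The fallback satisfies this bound when $b<n$.

By Hoeffding's inequality, more than $2k/3$ of the $k$ intervals contain $\theta$, except with probability $\exp\{-2k(0.95-2/3)^2\}\le\alpha$. Any two points retained by the vote lie together in more than $k/3$ intervals. The reported width is therefore at most three times the average of the $k$ widths. Since $b\asymp B/\ell$, this proves the bound. If $b<1$, then $W$ is bounded below by a constant and $[0,1]$ suffices. ∎

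## B Sharp width for every distribution

In this section, constants $c,C$ depend only on $\kappa$. A *grid point* is an element of $\{0,1/n,\dots,1\}$.

### B.1 Reduction to one block

For a block with mean $x$, a specified sequence of $k$ distinct reads containing $a$ ones has probability
$$f_x=\frac{\prod_{i=0}^{a-1}(nx-i)\,\prod_{i=0}^{k-a-1}(n-nx-i)}{\prod_{i=0}^{k-1}(n-i)}.$$
Write $\mathbb P_x$ for this law and $f_G=\int f_x\,dG(x)$. The positions read do not affect these probabilities. We may therefore answer each query with the next unread entry of the block.

Say that $G'$ has *information rate* at most $\lambda$ if every stopping time $\tau\le n$ on one block satisfies
$$\mathbb E_G\log(f_G/f_{G'})\le\lambda\,\mathbb E_G\tau,$$
where the likelihoods are evaluated on the stopped sequence. Then, for every policy, the relative entropy between its transcripts under $G$ and $G'$ satisfies
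$$\operatorname{KL}\le\lambda B.\tag{6}$$
Indeed, the policy's choices cancel from the likelihood ratio, leaving a product over blocks. Conditional on the random seed and all other blocks, the number $\tau_i$ of reads from block $i$ is a stopping time for that block. Apply the definition and use $\sum_i\tau_i\le B$. Lee and Valiant (2021) use this type of reduction for coins.

A stopping time on one block is either identically zero or always positive. We assume $\tau\ge1$ below.

### B.2 Information in a partly read block

Fix a grid point $z\in[\kappa/2,1-\kappa/2]$ and a radius $s\ge n^{-1/2}$. Suppose the *core* $[z-s,z+s]$ has $G$-probability at least $1/2$. Define
$$S_k=\sum_{i\le k}(Y_i-z),\qquad R_k=\max_{i\le k}|S_i|+\sqrt k,\qquad d(x)=\max(|x-z|,s).$$
For a small constant $\varepsilon$, put
$$t(x)=\varepsilon/d(x),\qquad t_0=\varepsilon/s,\qquad R=R_\tau,\qquad\bar R=\min(3R,t_0).$$
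The next lemma shows that the reads barely distinguish $x$ from $z$ until $R_k$ exceeds $t(x)$.

**Lemma 8.** *For small enough $\varepsilon=\varepsilon(\kappa)>0$, the following hold for every grid point $x$.*

*(a) If $R_k\le t(x)$, then $|f_x/f_z-1|\le Cd(x)R_k\le1/2$. If $R_k\le t_0$, then $f_G\ge f_z/4$.*

*(b) $\mathbb P_x(R>t(x))\le\frac32\,\mathbb P_z(\bar R\ge t(x))$.*

*(c) $\mathbb E_z\bar R^2\le C\,\mathbb E_G\tau$.*

*Proof.* (a) The case $k=0$ is immediate. Otherwise $R_k\ge1$, so $|x-z|\le\varepsilon$ and $k\le\varepsilon^2n$. Take $\varepsilon\le\kappa/4$. Every real $u$ between $x$ and $z$ then lies in $[\kappa/4,1-\kappa/4]$, and $k\le\kappa n/8$. We have
$$\frac{d}{du}\log f_u=\sum_{i=0}^{a-1}\frac n{nu-i}-\sum_{i=0}^{k-a-1}\frac n{n(1-u)-i}.$$
By comparison with integrals, these sums are within $8/\kappa$ of
$$-n\log\Big(1-\frac a{nu}\Big)\qquad\text{and}\qquad-n\log\Big(1-\frac{k-a}{n(1-u)}\Big).$$
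Both fractions are at most $1/2$. The two expressions therefore differ by at most $2|a-ku|/\{u(1-u)\}$. Also,
$$|a-ku|\le|S_k|+k|x-z|\le R_k+R_k^2d(x)\le2R_k.$$
The derivative is thus at most $CR_k$ in absolute value, with $C$ independent of $\varepsilon$. Integrate from $z$ to $x$ and take $\varepsilon$ small. The second claim follows by averaging over the core.

(b) Let $\rho$ be the first $k\ge0$ with $R_k\ge t(x)-2$. Since $R_k$ increases by at most two per step, $R_\rho\le t(x)$ on $\{\rho\le\tau\}$. This event is determined at time $\rho$, so (a) gives
$$\mathbb P_x(R>t(x))\le\mathbb P_x(\rho\le\tau)\le\tfrac32\,\mathbb P_z(R+2\ge t(x)).$$
Now use $R+2\le3R$ and $t(x)\le t_0$.

(c) If $t_0<1$, the claim follows from $\tau\ge1$. Otherwise let $\tau'$ be the smaller of $\tau$ and the first $k$ with $R_k>t_0$. Then $\tau'\le2t_0^2\le n/2$. Applying (a) to each event $\{\tau'>k\}$ gives $\mathbb E_z\tau'\le4\mathbb E_G\tau$.

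Under $\mathbb P_z$, the process $nS_k/(n-k)$ is a martingale whose increments are bounded by two for $k\le n/2$. Doob's inequality gives $\mathbb E_z\max_{k\le\tau'}S_k^2\le16\mathbb E_z\tau'$. Since $\bar R\le3R_{\tau'}$, the claim follows. ∎

**Lemma 9.** *(a) Suppose a function $h$ of the block mean satisfies*
$$\mathbb E_Gh=0,\qquad\mathbb E_G[|h|\,d]\le2,\qquad\mathbb E_G[h^2;\,d\ge u]\le4/u^2\quad\text{for all }u>0.\tag{7}$$
*If $\mathcal F_\tau$ denotes the stopped reads, then*
$$\mathbb E_G\big[\mathbb E_G(h\mid\mathcal F_\tau)^2\big]\le C\,\mathbb E_G\tau.\tag{8}$$
*If also $|\eta h|\le1/2$, then $(1+\eta h)G$ has information rate at most $C\eta^2$.*

*(b) Let $G_0,G_1$ be laws on grid points in the core, and let $0<\delta\le1$. If $G'=G+\delta(G_1-G_0)\ge G/2$, then $G'$ has information rate at most $C\delta s^2$.*

*Proof.* For $u\ge1/2$, we have $u-1-\log u\le\min\{(u-1)^2,|u-1|\}$. Hence, whenever $G'\ge G/2$,
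$$\mathbb E_G\log\frac{f_G}{f_{G'}}\le\sum\min\left\{\frac{(f_{G'}-f_G)^2}{f_G},\ |f_{G'}-f_G|\right\}.\tag{9}$$
The sum is over stopped sequences, and the second expression is used when $f_G=0$.

(a) Since $h$ has mean zero,
$$f_G\,\mathbb E_G(h\mid\mathcal F_\tau)=\int h(x)\,\big(f_x-f_z\mathbf 1\{R\le t_0\}\big)\,dG(x).$$
For $x$ with $R\le t(x)$, apply Lemma 8(a). For the other $x$, bound the two terms separately and use $1<d(x)R/\varepsilon$ in the second. This gives
$$|\mathbb E_G(h\mid\mathcal F_\tau)|\le CR\,\frac{f_z}{f_G}\,\mathbf 1\{R\le t_0\}+\mathbb E_G\big(|h|\mathbf 1\{R>t(X)\}\mid\mathcal F_\tau\big).$$
The first term has second moment at most $C\mathbb E_z\bar R^2$, since $f_z\le4f_G$ on $\{R\le t_0\}$. By Jensen's inequality, Lemma 8(b) and (7), the second has second moment at most
$$\int h(x)^2\,\mathbb P_x(R>t(x))\,dG(x)\le\frac32\,\mathbb E_z\int h(x)^2\,\mathbf 1\{d(x)\ge\varepsilon/\bar R\}\,dG(x)\le C\mathbb E_z\bar R^2.$$
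Lemma 8(c) proves (8). For $G'=(1+\eta h)G$, the likelihood ratio is $1+\eta\,\mathbb E_G(h\mid\mathcal F_\tau)$, so (9) gives the information rate.

(b) On $\{R\le t_0\}$, Lemma 8(a) gives $|f_{G'}-f_G|\le C\delta sRf_z$. These sequences contribute at most $C\delta^2s^2\mathbb E_z\bar R^2$ to (9). By Lemma 8(b), the others contribute at most
$$3\delta\,\mathbb P_z(\bar R\ge t_0)\le C\delta s^2\,\mathbb E_z\bar R^2.$$
Apply Lemma 8(c). ∎

### B.3 An alternative with a different score

Let $\theta$ and $\sigma^2$ be the mean and variance of $G$. Choose a median $z$ in its support, so that $|z-\theta|\le\sigma$. Put $b=B/\ell\ge1$ and $\eta=c_1/\sqrt b$, where $c_1\le1/8$ will be fixed below. We construct $G'$ with information rate at most $C\eta^2$ whose mean exceeds $\theta$ by a constant multiple of $W$.

**A median near the boundary.** If $z\notin[\kappa/2,1-\kappa/2]$, then $\sigma\ge\kappa/2$. Take $G'=(1+\eta(x-\theta))G$. Its mean gain is $\eta\sigma^2\ge cc_1W$. Its information rate is at most $\eta^2$, by (9) and $\tau\ge1$.

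**Choice of scale.** Assume from now on that $z\in[\kappa/2,1-\kappa/2]$. Let $s_*=\max(n^{-1/2},b^{-1/2})$. Let $s$ be the first of $s_*,2s_*,4s_*,\dots$ for which the core has probability at least $3/4$. Then $s<2$, and each of $[z-s,z]$ and $[z,z+s]$ has probability at least $1/4$.

Write $\Delta=X-z$, $u_i=2^is$ and $q_i=\mathbb P_G(u_{i-1}<|\Delta|\le u_i)$. Define
$$A_0=\frac1{s\sqrt b},\qquad A_1=\frac1s\sqrt{\mathbb E_G[\Delta^2;\,|\Delta|\le2s]},\qquad A_2=\sum_{i\ge2}\sqrt{q_i}.$$
Then
$$A_0+A_1+A_2\ge\tfrac14\min\{1,\ H+\sqrt{n/b}\}.\tag{10}$$
There are three cases to check.

- If $s>s_*$, then $1/4<\mathbb P_G(|\Delta|>s/2)\le4A_1^2+A_2^2$.
- If $s=b^{-1/2}$, then $A_0=1$.
- If $s=n^{-1/2}$, then $A_0=\sqrt{n/b}$ and $H_z\le2A_1+A_2$.

We give one alternative for each term in (10).

**A small new atom.** Let $G_0$ be $G$ conditioned on $[z-s,z]$. Let $G_1$ be the point mass at the largest grid point $x_1\le z+s$. Since $s\ge1/n$,
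$$x_1-z\ge\min(s/2,\kappa/2)\ge\kappa s/4.$$
Take $\delta=\eta^2/s^2\le1/8$ and $G'=G+\delta(G_1-G_0)$. Then $G'\ge G/2$, because $G_0\le4G$. Lemma 9(b) bounds the information rate by $C\eta^2$. The mean gain is at least $\kappa c_1^2A_0/(4\sqrt b)$.

**Reweighting small deviations.** Let $\mu$ be the mean of $X$ given $|\Delta|\le2s$. Put $v^2=\mathbb E_G[(X-\mu)^2;\,|\Delta|\le2s]$. The half of the core opposite $\mu$ gives $(\mu-z)^2\le4v^2$. Hence $A_1\le\sqrt5\,v/s$.

If $v<b^{-1/2}$, then $A_1\le\sqrt5A_0$ and no new alternative is needed. Otherwise take
$$h=\frac{X-\mu}{sv}\,\mathbf 1\{|\Delta|\le2s\}.$$
This function has mean zero and second moment $s^{-2}$, and it vanishes where $d>2s$. It therefore satisfies (7). Also $|h|\le4\sqrt b$. By Lemma 9(a), $(1+\eta h)G$ has information rate at most $C\eta^2$. Its mean gain is $\eta v/s\ge\eta A_1/\sqrt5$.

**Reweighting large deviations.** Let $\mathcal I=\{i\ge2:q_i\ge1/(bu_i^2)\}$ and $A=\sum_{i\in\mathcal I}\sqrt{q_i}$. The omitted terms sum to at most $A_0$, so $A\ge A_2-A_0$. Put
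$$h_0=\frac{\operatorname{sign}\Delta}{\max(1,A)}\sum_{i\in\mathcal I}\frac{\mathbf 1\{u_{i-1}<|\Delta|\le u_i\}}{u_i\sqrt{q_i}}.$$
The events in the sum are disjoint. Thus $|h_0|\le\sqrt b$, and
$$\tfrac12\min(1,A)\le\mathbb E_G[h_0\Delta]=\mathbb E_G[|h_0|\,d]\le1,\qquad\mathbb E_G[h_0^2;\,d\ge u]\le\sum_{i:\,u_i\ge u}u_i^{-2}\le\frac4{3u^2}.$$
Since $h_0$ vanishes on $|\Delta|\le2s$, we also have $s|\mathbb E_Gh_0|\le\frac12\mathbb E_G[h_0\Delta]$. Center $h_0$ using only the core:
$$h=h_0-\frac{\mathbb E_Gh_0}{\mathbb P_G(|\Delta|\le s)}\,\mathbf 1\{|\Delta|\le s\}.$$
The correction has absolute value at most $1/s\le\sqrt b$ and is supported where $d=s$. So $h$ satisfies (7), and $|h|\le\sqrt b$. The law $(1+\eta h)G$ has information rate at most $C\eta^2$. Its mean gain is
$$\eta\,\mathbb E_G[h\Delta]\ge\frac\eta2\,\mathbb E_G[h_0\Delta]\ge\frac\eta4\min(1,A_2-A_0).$$

**The chosen alternative.** Fix $c_1$ so that every rate above is at most $1/(10b)$. Take the alternative with the largest mean gain $g$. By (10), or directly in the boundary case,
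$$g\ge cW.$$
In every case, $\mathbb E_{G'}(X-z)^2\le\frac32\mathbb E_G(X-z)^2+\eta^2$. Lemma 6(a) therefore gives
$$\operatorname{Var}_{G'}X\le3\sigma^2+1/b\le3\min(1,H^2)+1/b.\tag{11}$$

### B.4 Proof of Theorem 2

The cohort's score $\bar X$ is the average of its $M$ block means. By Bernstein's inequality and (11), under each of $G$ and $G'$, it is within
$$C\sqrt{B/M}\,\Big(\frac{\min(1,H)}{\sqrt b}+\frac1b\Big)\le C\sqrt{B/M}\;W$$
of its expectation, except with probability $\alpha$. This distance is at most $g/4$ when $B/M$ is a small enough constant.

Suppose $\mathbb E_G|I|<g/8$, and let $E=\{\sup I<\theta+3g/4\}$. Under $G$, the event $E$ occurs whenever $I$ covers $\bar X$, $\bar X\le\theta+g/4$ and $|I|<g/2$. Under $G'$, it requires a coverage failure or $\bar X<\theta+3g/4$. Hence
$$\mathbb P_G(E)\ge1-2\alpha-\tfrac14\ge\tfrac7{12},\qquad\mathbb P_{G'}(E)\le2\alpha.$$
Data processing and $\ell\ge\log12$ give
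$$\operatorname{KL}\ge\frac7{12}\log\frac1{2\alpha}-\log2>\frac\ell{10}.$$
But (6) gives $\operatorname{KL}\le B/(10b)=\ell/10$. This contradiction proves the first statement.

Now consider a randomly permuted fixed cohort. A policy touches at most $B$ blocks. Coupling sampling with and without replacement shows that its transcript is within total variation $B^2/(2M)\le1/12$ of its transcript under $\mathbb P_G$. The fixed cohort has score exactly $\theta$. An expected width below $g/8$ would give $\mathbb P_G(E)\ge1-\alpha-1/4-1/12\ge7/12$, and the same contradiction. ∎

### B.5 Proof of Corollary 3

The upper bound follows from Theorem 1 and Lemma 6(a).

For the lower bound, let $p_*=\min(1/2,n\sigma^2)$ and choose a rational $p\in[p_*/2,p_*]$. Let $G$ put probability $1-p$ at $\lfloor n/2\rfloor/n$ and probability $p$ at $(\lfloor n/2\rfloor+\lfloor\sqrt n\rfloor)/n$. Its variance is at most $\sigma^2$, and its mean lies in $[1/4,3/4]$.

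Every center is at distance at least $1/(4\sqrt n)$ from one of the two points. By (2), $H\ge\sqrt p/4$. Apply the fixed-cohort statement of Theorem 2 with a large $M$ for which $Mp$ is an integer. ∎

## C A limit on adaptation

We prove Proposition 4. Let $M=\lfloor c_1\sqrt{n/\log n}\rfloor$ and $B=\lfloor c_2Mn\rfloor$. The small constant $c_2$ is chosen first, and then $c_1$.

Take grid points $z_1,\dots,z_M\in[1/3,2/3]$ that are at least $1/(4M)$ apart. Put $\omega=\lfloor\sqrt n\rfloor/n$. For $\zeta\in\{-1,1\}^M$, let $G_\zeta$ be uniform on the points $z_i+\zeta_i\omega$.

**A policy that knows $G_\zeta$.** Read $O(M^2\log n)$ random labels from each block and choose the nearest atom $\hat x$. For small $c_1$ this costs at most $B/2$. By Hoeffding's inequality, all choices are correct except with probability $n^{-2}$.

Use the remaining budget to run Cascade on the labels $(1+Y-\hat x)/2\in[0,1]$, and transform its interval back. The result is honest for every cohort. If all choices are correct, the transformed design has $H=0$. Thus
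$$\mathbb E_{G_\zeta}|I'|=O_\alpha(\sqrt n/B+n^{-2})=O_\alpha\big(1/(M\sqrt n)\big).$$

**An arbitrary honest policy.** Draw $\zeta$ uniformly. Condition on the index of the atom drawn by each block, and on the signs of all atoms not drawn exactly once. The number of signs still hidden has mean at least $M/e$. By bounded differences, it is at least $M/3$ with probability tending to one.

Each hidden sign affects one block, whose mean is uniform on $z_i\pm\omega$. Apply (8) with $z=z_i$, $s=n^{-1/2}$ and $h=\zeta_i/s$. Summing as in Appendix B.1, with $\mathcal T$ denoting the transcript, gives
$$\mathbb E\sum_{i\text{ hidden}}\mathbb E(\zeta_i\mid\mathcal T)^2\le CB/n\le Cc_2M.$$
The hidden signs remain independent given the transcript. For small $c_2$, Markov's inequality shows that their sum has conditional variance at least $M/4$ on an event of probability at least $3/4$.

The score is a known quantity plus $\omega/M$ times this sum. On that event, the Berry–Esseen theorem shows that every interval of width at most $c\omega/\sqrt M$ misses the score with conditional probability at least $1/2$. By honesty, that event and so short an interval occur together with probability at most $2\alpha\le1/6$.

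Hence $\mathbb E_{G_\zeta}|I|\ge c/\sqrt{Mn}$ for some $\zeta$. The ratio of the two widths is at least $c_\alpha\sqrt M$, as claimed. ∎

## D The Ballot interval

We prove Proposition 5 using a classical fluctuation identity (Kac, 1954), whose proof we include. For bounded exchangeable variables with partial sums $S_j$,
$$\mathbb E\Big(\min_{1\le j\le k}S_j\Big)_+=\frac{\mathbb E(S_k)_+}k.\tag{12}$$

It suffices to average over the $k$ cyclic shifts of a fixed sequence. If $S_k\le0$, both sides vanish. Otherwise extend the sequence periodically and put $m_i=\min_{j>i}S_j$. This minimum is attained within one period. The shift that begins after position $i$ contributes $(m_i-S_i)_+=m_i-m_{i-1}$. These contributions sum to $m_k-m_0=S_k$, proving (12).

Apply (12) to the variables $Y_i-u$, conditional on the replicate. Their smallest partial sum is at most one. The screen therefore survives $k$ reads with probability $\mathbb E(\bar Y_k-u)_+$. At $k=n$, this equals $(X-u)_+$. Since $\operatorname{Var}\bar Y_k\le1/(4k)$, the expected cost is
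$$1+\sum_{k=1}^{n-1}\mathbb E(\bar Y_k-u)_+\le1+n(X-u)_++\sum_{k=1}^{n-1}\frac1{4\sqrt k}\le1+n(X-u)_++\frac{\sqrt n}2.$$

Each screen uses a fresh replicate. The two counts are thus binomial, with success probabilities equal to the two tail expectations in (1). A union bound proves honesty.

The inequality $(x-s)_+\le x^2/(4s)$ bounds the sum of these probabilities by $\sqrt n\,\sigma_z^2/4$. A Clopper–Pearson interval from $r$ trials with success probability $p$ has expected width $O_\alpha(\sqrt{p/r}+1/r)$. An empirical Bernstein interval from $m$ observations with variance $v$ and range length $L$ has expected width $O_\alpha(\sqrt{v/m}+L/m)$ (Maurer and Pontil, 2009). Here $r=\lceil m\sqrt n\rceil$, $v\le\sigma_z^2$ and $L\le2/\sqrt n$, which gives the stated width.

Finally, the expected total cost is at most
$$mn+r\,\big(2+\sqrt n+n^{3/2}\sigma_z^2/4\big)=O\big(mn(1+n\sigma_z^2)\big).\qquad∎$$
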